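# A Short Proof of Last-iterate Convergence in Games with Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

Guo, Ying, Lavaei, and Shen proved that online projected gradient ascent (`OPGA`) converges to the stationary Nash equilibrium (SNE) of an oligopoly price competition with logit demand and loss-neutral reference effects. This note gives a short, self-contained proof of their theorem. As in their analysis, firms share a step-size sequence, the memory parameter is below one, and the price range contains the unconstrained equilibrium. The key observation is that, when reference prices equal prices, the gradient field is globally strongly monotone in a weighted Euclidean norm. Consequently, a single sum of two squares contracts in every period with a small enough step-size. This yields convergence for all vanishing, non-summable step-sizes. For step-sizes of order $\log t/t$, it improves the known $\widetilde{\mathcal O}(1/t^2)$ rate to one faster than every power of $t$, and it gives linear convergence for small constant step-sizes. The same structure gives a short proof that the conservative variant of the algorithm converges to an approximate SNE under loss aversion, provided that the SNEs are interior and the pausing threshold is small.

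*Key words*: last-iterate convergence, reference effect, multinomial logit model, weighted potential

## 1. Introduction

Consumers judge a price partly against the prices they remember. When competing firms adjust prices by gradient feedback, this memory couples successive periods, and it is not obvious that the market settles. Guo et al. (2025) showed that it does under multinomial logit (MNL) demand with loss-neutral consumers. Their main theorem (Theorem 1) states that `OPGA` converges to the unique SNE, and their Theorem 2 gives the rate.

Their proof measures progress by a truncated $\ell^1$-distance with tolerance $\epsilon$. In each period, it partitions the firms by their distance from equilibrium, builds an auxiliary price vector, and bounds the errors caused by firms that change class. A separate argument controls the gap between price and reference price. Finally, $\epsilon$ is sent to zero, or is tuned through the Lambert $W$ function to obtain the rate.

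*A change of norm removes all of these steps.* Let $b_i$ and $c_i$ be the price and reference sensitivities of product $i$, and give firm $i$ the weight $b_i/(b_i+c_i)$. When reference prices equal prices, the weighted derivatives of the log-revenues form the gradient of a strongly concave function. The usual squared-distance analysis of gradient ascent then applies.

### 1.1. Contributions

All results assume the model of Section 3, including a memory parameter $\alpha<1$ and a price range that contains the unconstrained equilibria.

1. *Convergence Analysis.* We prove the global convergence of `OPGA` from one monotonicity inequality, one Lipschitz bound, and one contraction step. The whole proof, including existence and uniqueness of the SNE, is in Appendices A and B. It uses no result of Guo et al. (2025).

2. *Loss-neutral Reference Effects.* The contraction does not need monotone step-sizes. It gives linear convergence for small constant step-sizes, a superpolynomial rate for the step-sizes of Guo et al. (2025), and bounded dynamic regret for the latter.

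3. *Loss-averse Reference Effects.* When the SNEs are interior, we also reprove the convergence theorem for the conservative algorithm `C-OPGA` with a small threshold. We do not revisit its convergence rate, firm-differentiated step-sizes, or inexact gradients (their Theorems 5–7).

### 1.2. Organization

Section 2 reviews earlier work, and Section 3 states the model. Section 4 presents the structural properties. Sections 5 and 6 treat the loss-neutral and loss-averse scenarios, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Literature

### 2.1. Price Competition with Reference Effects

Golrezaei et al. (2020) study a duopoly with linear demand. They prove convergence for decreasing step-sizes and, under conditions on the parameters, for suitable constant ones. Their analysis uses a monotonicity-type inequality at states where the reference price has caught up with prices. For logit demand, Guo et al. (2023) treat two firms by combining a quadrant argument with a local estimate. Guo et al. (2025) treat $n$ firms as described above. These are the only earlier proofs for the logit model that we know of.

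From these works we retain the comparison with the state $\mathbf r=\mathbf p$ and the recursion for $\mathbf p-\mathbf r$; compare Eq. (L.7) of Guo et al. (2025). Their Lemma EC.1 gives an unweighted monotonicity inequality near the SNE, whereas our weighted inequality is global. This is consistent with their negative test for variational stability, which concerns an unweighted $2n$-player game.

### 2.2. Monotone and Potential Games

Weighting the players' gradients to obtain monotonicity goes back to Rosen (1965), and weighted potentials go back to Monderer and Shapley (1996). Nocke and Schutz (2025) show that pricing games with IIA demand, a class that includes MNL, admit an ordinal potential. Our potential is a weighted logarithmic function of this kind, adapted to reference effects.

The monotonicity of logit shares is classical (see Gao and Pavel 2017). So are the squared-distance estimate for strongly monotone maps (Facchinei and Pang 2003) and the use of one Lyapunov function for a slow and a fast variable (Khalil 2002). Our contribution is to identify the weights under which these tools apply to the present game.

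## 3. Problem Formulation

### 3.1. MNL Demand Model with Reference Effects

Each firm $i\in N=\{1,\dots,n\}$ posts a price in $\mathcal P=[\underline p,\overline p]$, where $0<\underline p<\overline p$. Given prices $\mathbf p$ and reference prices $\mathbf r$, the loss-neutral utility, market share, and revenue are

$$
u_i=a_i-b_ip_i+c_i(r_i-p_i),\qquad d_i(\mathbf p,\mathbf r)=\frac{e^{u_i}}{1+\sum_k e^{u_k}},\qquad \Pi_i(\mathbf p,\mathbf r)=p_i\,d_i(\mathbf p,\mathbf r),
$$

with $b_i,c_i>0$. Write $\beta_i=b_i+c_i$. Firm $i$ observes the $i$-th entry of the vector $\mathbf D(\mathbf p,\mathbf r)$ defined by

$$
D_i(\mathbf p,\mathbf r):=\frac{\partial\log\Pi_i}{\partial p_i}=\frac1{p_i}-\beta_i+\beta_i\,d_i(\mathbf p,\mathbf r).
$$

Reference prices evolve by

$$
\mathbf r^{t+1}=\alpha\mathbf r^t+(1-\alpha)\mathbf p^t,\qquad \mathbf p^0,\mathbf r^0\in\mathcal P^n,\quad \alpha\in[0,1). \tag{1}
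$$

The restriction $\alpha<1$ is implicit in the proofs of Guo et al. (2025). It is necessary, because for $\alpha=1$ the reference price never moves.

### 3.2. Equilibrium and Market Stability

**Definition 1 (Stationary Nash Equilibrium).** A vector $\mathbf q\in\mathcal P^n$ is an SNE if, for every $i$, the price $q_i$ maximizes $\Pi_i((\cdot,\mathbf q_{-i}),\mathbf q)$ over $\mathcal P$.

Proposition 2 below shows that $\mathbf D(\mathbf p,\mathbf p)=\mathbf 0$ has exactly one solution $\mathbf p^\star\in(0,\infty)^n$. Following Guo et al. (2025, Section 4), we assume in the loss-neutral scenario that $\mathbf p^\star\in\mathcal P^n$.

## 4. Properties of SNE

Let $\|\cdot\|$ denote the Euclidean norm, and define

$$
w_i:=\frac{b_i}{\beta_i}\in(0,1),\qquad \langle\mathbf x,\mathbf y\rangle_w:=\sum_i w_ix_iy_i,\qquad \|\mathbf x\|_w^2:=\langle\mathbf x,\mathbf x\rangle_w .
$$

With $w_{\min}=\min_iw_i$ and $\beta_{\max}=\max_i\beta_i$, set

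$$
\mu:=\frac1{\overline p^{\,2}},\qquad L:=\frac1{\underline p^2}+\frac{\beta_{\max}^2}{\sqrt{w_{\min}}}\ \ge\ \mu .
$$

**Proposition 1 (Weighted Monotonicity).** *For all $\mathbf p,\mathbf q,\mathbf r\in\mathcal P^n$,*

$$
\langle\mathbf D(\mathbf p,\mathbf p)-\mathbf D(\mathbf q,\mathbf q),\,\mathbf p-\mathbf q\rangle_w\le-\mu\|\mathbf p-\mathbf q\|_w^2, \tag{2}
$$

$$
\|\mathbf D(\mathbf p,\mathbf r)-\mathbf D(\mathbf q,\mathbf q)\|_w^2\le L^2\big(\|\mathbf p-\mathbf q\|_w^2+\|\mathbf p-\mathbf r\|_w^2\big). \tag{3}
$$

Inequality (3) is routine smoothness, and the substance lies in (2). The share $d_i$ enters $D_i$ with coefficient $\beta_i$, but when $\mathbf r=\mathbf p$, utility responds to price with coefficient $b_i$. The weight $w_i$ corrects this mismatch.

**Proposition 2 (Existence and Uniqueness of SNE).** *The function*

$$
\Phi(\mathbf p):=\sum_i\big(w_i\log p_i-b_ip_i\big)-\log\Big(1+\sum_k e^{a_k-b_kp_k}\Big)
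$$

*is strictly concave on $(0,\infty)^n$ and satisfies $\partial\Phi/\partial p_i=w_iD_i(\mathbf p,\mathbf p)$. It has a unique maximizer $\mathbf p^\star$, which is the only positive solution of $\mathbf D(\mathbf p,\mathbf p)=\mathbf 0$. If $\mathbf p^\star\in\mathcal P^n$, then $\mathbf p^\star$ is the unique SNE.*

Both propositions are proved in Appendix A.

## 5. Loss-neutral: Online Projected Gradient Ascent

Given step-sizes $\eta^t\ge0$, `OPGA` combines (1) with the price update

$$
p_i^{t+1}=\mathtt{Proj}_{\mathcal P}\big(p_i^t+\eta^tD_i(\mathbf p^t,\mathbf r^t)\big),\qquad \forall i\in N. \tag{4}
$$

The weights appear only in the analysis, and the firms do not use them.

### 5.1. Convergence Results for `OPGA`

Define

$$
E^t:=\max\big\{\|\mathbf p^t-\mathbf p^\star\|^2,\ \|\mathbf r^t-\mathbf p^\star\|^2\big\},\qquad
\bar\eta:=\frac{(1-\alpha)\mu}{4L^2},\qquad K:=\frac{4n(\overline p-\underline p)^2}{w_{\min}} .
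$$

**Theorem 1 (Global Convergence of `OPGA`).** *In the loss-neutral scenario with $\alpha<1$ and $\mathbf p^\star\in\mathcal P^n$, suppose that $\eta^t\le\bar\eta$ for all $t\ge T$. Then*

$$
E^t\le K\prod_{s=T}^{t-1}\Big(1-\frac{\mu\eta^s}{2}\Big),\qquad\forall t\ge T. \tag{5}
$$

*In particular, if $\eta^t\to0$ and $\sum_t\eta^t=\infty$, the price and reference price paths converge to the unique SNE from every initialization.*

The last assertion is Theorem 1 of Guo et al. (2025), without their requirement that the step-sizes be non-increasing. The proof, in Appendix B, shows that

$$
V^t:=\|\mathbf p^t-\mathbf p^\star\|_w^2+\|\mathbf p^t-\mathbf r^t\|_w^2
$$

contracts. Monotonicity shrinks the first square, and the fading of memory shrinks the second.

**Remark 1 (Constant step-sizes).** For $\eta^t\equiv\eta\in(0,\bar\eta]$, the bound (5) gives linear convergence to the SNE itself. Remark 1 of Guo et al. (2025) asserts convergence to an $\mathcal O(\eta)$-neighborhood.

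**Theorem 2 (Convergence Rate of `OPGA`).** *In the loss-neutral scenario with $\alpha<1$ and $\mathbf p^\star\in\mathcal P^n$, let $\eta^t=C_\eta\log(t+1)/(t+1)$ for $t\ge2$, where $C_\eta>0$. Let $T$ be the least integer $T\ge3$ with $\eta^T\le\bar\eta$. Then*

$$
E^t\le K\exp\Big(-\frac{\mu C_\eta}{4}\big[\log^2(t+1)-\log^2(T+1)\big]\Big),\qquad\forall t\ge T. \tag{6}
$$

*If $C_\eta>2\overline p^{\,2}/\log2$, then for all $t\ge1$,*

$$
E^t\le\frac{KT^2}{t^2},\qquad \sum_i\frac{|p_i^t-p_i^\star|}{\beta_i}\le\Big(K\sum_i\beta_i^{-2}\Big)^{1/2}\,\frac Tt . \tag{7}
$$

Theorem 2 of Guo et al. (2025) bounds the two quantities in (7) by constant multiples of $(\log t/t)^2$ and $\log t/t$, under the same condition on $C_\eta$ and for $t$ beyond a threshold of at least $10$. Since $\log t>1$ for $t\ge3$, (7) gives bounds of this form throughout that range. Our explicit constants differ from their tabulated ones, and we do not claim that they are always smaller. The proof is in Appendix C.

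The dynamic regret of firm $i$ over $H$ periods is

$$
\text{D-Regret}_i(H):=\sum_{t=1}^H\Big[\max_{z\in\mathcal P}\Pi_i\big((z,\mathbf p_{-i}^t),\mathbf r^t\big)-\Pi_i(\mathbf p^t,\mathbf r^t)\Big].
$$

**Theorem 3 (Dynamic Regret Bound).** *In the loss-neutral scenario with $\alpha<1$ and $\mathbf p^\star\in\mathcal P^n$, the dynamic regret is $o(H)$ if $\eta^t\to0$ and $\sum_t\eta^t=\infty$. It is $\mathcal O(1)$ for the step-sizes of Theorem 2, with any $C_\eta>0$.*

The proof is in Appendix D.

## 6. Loss-averse: Conservative Online Projected Gradient Ascent

This section is not needed for Theorems 1–3. Suppose now that the coefficient $c_i$ in the utility equals $c_i^+$ when $r_i\ge p_i$ and $c_i^-$ otherwise, where $0<c_i^+\le c_i^-$. Define

$$
D_i^\pm(\mathbf p,\mathbf r):=\frac1{p_i}-(b_i+c_i^\pm)\big(1-d_i(\mathbf p,\mathbf r)\big),
$$

so that $D_i^-\le D_i^+$. Under `C-OPGA` with threshold $\epsilon>0$, firm $i$ keeps its price if $D_i^+>-\epsilon$ and $D_i^-<\epsilon$ at $(\mathbf p^t,\mathbf r^t)$. Otherwise, it applies (4) with $D_i$ replaced by any point of $[D_i^-,D_i^+]$. Stationarity is measured by

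$$
\widetilde\kappa(\mathbf p):=\sum_i\mathtt{dist}\big(0,[D_i^-(\mathbf p,\mathbf p),D_i^+(\mathbf p,\mathbf p)]\big),\qquad \mathcal S:=\{\mathbf p\in(0,\infty)^n:\widetilde\kappa(\mathbf p)=0\}.
$$

Every point of $\mathcal S\cap\mathcal P^n$ is an SNE. Indeed, $\log d_i$ is concave and increasing in $u_i$, and $u_i$ is concave in $p_i$. Hence $\log\Pi_i$ is concave in $p_i$, with superdifferential $[D_i^-,D_i^+]$ at $p_i=r_i$.

### 6.1. Convergence Results for `C-OPGA`

**Theorem 4 (Global Convergence of `C-OPGA`).** *Let $\alpha<1$, and suppose that $\mathcal S$ lies in $\mathcal P^n$ at distance $\xi>0$ from its boundary. Put $C_0:=\overline p^{\,2}\sqrt{n\max_i(1+c_i^-/b_i)}$. If $\eta^t\to0$ and $\sum_t\eta^t=\infty$, then $\mathbf p^t$ and $\mathbf r^t$ converge to a common point $\mathbf q$ with $\mathtt{dist}(\mathbf q,\mathcal S)\le C_0\epsilon$. If $\epsilon<\xi/C_0$, then also $\widetilde\kappa(\mathbf q)\le n\epsilon$.*

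Theorem 4 of Guo et al. (2025) has the conclusion $\widetilde\kappa(\mathbf q)<\tilde C_\kappa\epsilon$ for small $\epsilon$, with a constant $\tilde C_\kappa\ge3n/2$. Their smallness condition (G.25) differs from ours, but it too requires $\xi>0$. Our proof, in Appendix E, shows that every late price change increases a potential in proportion to its size, so that the price path has finite length.

## 7. Conclusion

With the weights $b_i/(b_i+c_i)$, loss-neutral `OPGA` is gradient ascent on a strongly concave potential, perturbed by the gap between price and reference price. Adding the squared gap to the squared distance absorbs this perturbation. Convergence, the rates, and the regret bounds all follow from the resulting contraction.

## Appendix A. Proofs of Propositions

Let $\Lambda(\mathbf u):=\log(1+\sum_ke^{u_k})$. Its gradient is the share vector $\mathbf d$, and its Hessian is $\operatorname{diag}(\mathbf d)-\mathbf d\mathbf d^\top$. Since $\sum_id_i\le1$, the Cauchy–Schwarz inequality gives

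$$
0\le\sum_id_iz_i^2-\Big(\sum_id_iz_i\Big)^2\le\|\mathbf z\|^2,\qquad\forall\mathbf z\in\mathbb R^n.
$$

Thus $\Lambda$ is convex and $\nabla\Lambda$ is $1$-Lipschitz.

### A.1. Proof of Proposition 1

Let $u_i=a_i-b_ip_i$ and $v_i=a_i-b_iq_i$. Because $w_i\beta_i=b_i$, the left-hand side of (2) equals

$$
-\sum_iw_i\frac{(p_i-q_i)^2}{p_iq_i}-\big(\nabla\Lambda(\mathbf u)-\nabla\Lambda(\mathbf v)\big)^\top(\mathbf u-\mathbf v).
$$

The sum is at least $\mu\|\mathbf p-\mathbf q\|_w^2$, and the inner product is nonnegative by convexity. This proves (2).

For (3), let $R^2=\|\mathbf p-\mathbf q\|_w^2+\|\mathbf p-\mathbf r\|_w^2$. The utilities at $(\mathbf p,\mathbf r)$ and $(\mathbf q,\mathbf q)$ differ by the vector with entries $-b_i(p_i-q_i)-c_i(p_i-r_i)$. Its Euclidean norm is at most $\beta_{\max}R/\sqrt{w_{\min}}$, and so the same bound holds for the difference of the share vectors. The terms $\beta_id_i$ therefore contribute at most $\beta_{\max}^2R/\sqrt{w_{\min}}$ to $\|\mathbf D(\mathbf p,\mathbf r)-\mathbf D(\mathbf q,\mathbf q)\|_w$. The terms $1/p_i$ contribute at most $R/\underline p^2$. □

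### A.2. Proof of Proposition 2

The gradient formula follows by differentiation, and strict concavity follows from the convexity of $\Lambda$. Since $\Lambda\ge0$, we have $\Phi\le\sum_i(w_i\log p_i-b_ip_i)$, which tends to $-\infty$ when any coordinate tends to $0$ or $\infty$. Hence $\Phi$ has a unique maximizer $\mathbf p^\star$ and no other critical point.

The function $\log\Pi_i=\log p_i+u_i-\Lambda(\mathbf u)$ is concave in $p_i$. So $\mathbf q\in\mathcal P^n$ is an SNE if and only if $D_i(\mathbf q,\mathbf q)(z-q_i)\le0$ for all $i\in N$ and $z\in\mathcal P$. This is exactly the condition for $\mathbf q$ to maximize $\Phi$ over $\mathcal P^n$. If $\mathbf p^\star\in\mathcal P^n$, the only such point is $\mathbf p^\star$. □

## Appendix B. Proof of Theorem 1

Fix $t\ge T$, and write $\mathbf x=\mathbf p^t-\mathbf p^\star$, $\mathbf y=\mathbf p^t-\mathbf r^t$, $\mathbf D=\mathbf D(\mathbf p^t,\mathbf r^t)$, and $\eta=\eta^t$. Recall that $\mathbf D(\mathbf p^\star,\mathbf p^\star)=\mathbf 0$. Inequality (3) with $\mathbf q=\mathbf p^\star$ gives $\|\mathbf D\|_w^2\le L^2V^t$. Inequality (2) with $\mathbf q=\mathbf p^\star$ and inequality (3) with $\mathbf q=\mathbf p^t$ give

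$$
2\langle\mathbf D,\mathbf x\rangle_w\le-2\mu\|\mathbf x\|_w^2+2L\|\mathbf x\|_w\|\mathbf y\|_w\le-\mu\|\mathbf x\|_w^2+\frac{L^2}{\mu}\|\mathbf y\|_w^2 .
$$

The projection acts on each coordinate separately, so it is nonexpansive in $\|\cdot\|_w$. It fixes $\mathbf p^\star$, and therefore

$$
\|\mathbf p^{t+1}-\mathbf p^\star\|_w^2\le\|\mathbf x+\eta\mathbf D\|_w^2\le(1-\mu\eta)\|\mathbf x\|_w^2+\frac{\eta L^2}{\mu}\|\mathbf y\|_w^2+\eta^2L^2V^t. \tag{B.1}
$$

It also fixes $\mathbf p^t$, so $\|\mathbf p^{t+1}-\mathbf p^t\|_w\le\eta\|\mathbf D\|_w$. By (1), we have $\mathbf p^{t+1}-\mathbf r^{t+1}=\alpha\mathbf y+(\mathbf p^{t+1}-\mathbf p^t)$. Convexity of the squared norm, applied with coefficients $\alpha$ and $1-\alpha$, yields

$$
\|\mathbf p^{t+1}-\mathbf r^{t+1}\|_w^2\le\alpha\|\mathbf y\|_w^2+\frac{\eta^2L^2}{1-\alpha}V^t. \tag{B.2}
$$

Adding (B.1) and (B.2), we obtain

$$
V^{t+1}\le(1-\mu\eta)\|\mathbf x\|_w^2+\Big(\alpha+\frac{\eta L^2}{\mu}\Big)\|\mathbf y\|_w^2+\frac{2\eta^2L^2}{1-\alpha}V^t .
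$$

Since $\eta\le\bar\eta$ and $\mu\le L$, we have $\mu\eta\le\eta L^2/\mu\le(1-\alpha)/4$. The second coefficient is thus at most $1-\mu\eta$, and the third is at most $\mu\eta/2$. Hence

$$
V^{t+1}\le\Big(1-\frac{\mu\eta^t}{2}\Big)V^t .
$$

Iterating proves (5), because $V^T\le2n(\overline p-\underline p)^2$ and $E^t\le2V^t/w_{\min}$. If $\eta^t\to0$, a suitable $T$ exists. If also $\sum_t\eta^t=\infty$, the product in (5) is at most $\exp(-\frac\mu2\sum_{s=T}^{t-1}\eta^s)$, which tends to zero. □

## Appendix C. Proof of Theorem 2

The function $\log(s+1)/(s+1)$ decreases for $s\ge2$, so Theorem 1 applies with the stated $T$. Comparison with an integral gives

$$
\sum_{s=T}^{t-1}\eta^s\ge\frac{C_\eta}{2}\big[\log^2(t+1)-\log^2(T+1)\big],
$$

and (6) follows.

If $C_\eta>2\overline p^{\,2}/\log2$ and $s\ge3$, then $\mu\eta^s/2\ge2/(s+1)$. Thus $1-\mu\eta^s/2\le(s/(s+1))^2$, and the product in (5) telescopes to at most $T^2/t^2$. For $1\le t<T$, the first bound in (7) holds because $E^t\le K$. The second bound follows from the first by the Cauchy–Schwarz inequality. □

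## Appendix D. Proof of Theorem 3

Fix $i$ and $t$, and let $f(z)=\log\Pi_i((z,\mathbf p_{-i}^t),\mathbf r^t)$. This function is $\log z$ plus a concave function, so $f''\le-\mu$ on $\mathcal P$. Hence

$$
\Delta:=\max_{\mathcal P}f-f(p_i^t)\le\frac{D_i(\mathbf p^t,\mathbf r^t)^2}{2\mu}\le\frac{L^2V^t}{2\mu w_i},
$$

where the last step uses (3). Revenue never exceeds $\overline p$, so the regret in period $t$ is at most $\overline p(1-e^{-\Delta})\le\overline p\Delta$. Moreover, $V^t\le5E^t$ by the triangle inequality. The per-period regret therefore tends to zero by Theorem 1, and it is summable under (6). □

## Appendix E. Proof of Theorem 4

The shares $d_i(\mathbf p,\mathbf p)$ do not depend on the reference sensitivities. We may therefore use (2) and Proposition 2 with any choice of $c_i\in[c_i^+,c_i^-]$.

**Part 1: the paths converge.** The functions $D_i^\pm$ are bounded on $\mathcal P^{2n}$, so $\mathbf p^{t+1}-\mathbf p^t\to\mathbf 0$. The identity $\mathbf p^{t+1}-\mathbf r^{t+1}=\alpha(\mathbf p^t-\mathbf r^t)+(\mathbf p^{t+1}-\mathbf p^t)$ then gives $\mathbf p^t-\mathbf r^t\to\mathbf 0$.

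Take $\Phi$ and $w_i$ with $c_i=c_i^+$, so that $\partial\Phi/\partial p_i=w_iD_i^+(\mathbf p,\mathbf p)$. Firm $i$ raises its price only if $D_i^+\ge D_i^-\ge\epsilon$, and lowers it only if $D_i^+\le-\epsilon$. By uniform continuity, for all large $t$ we have $|D_i^+(\mathbf z,\mathbf z)-D_i^+(\mathbf p^t,\mathbf r^t)|\le\epsilon/2$ for every $i$ and every $\mathbf z$ on the segment from $\mathbf p^t$ to $\mathbf p^{t+1}$. Integrating along this segment gives

$$
\Phi(\mathbf p^{t+1})-\Phi(\mathbf p^t)\ge\frac\epsilon2\sum_iw_i\,|p_i^{t+1}-p_i^t| .
$$

Since $\Phi$ is bounded on $\mathcal P^n$, the price path has finite length. Hence $\mathbf p^t$ and $\mathbf r^t$ converge to a common point $\mathbf q$.

**Part 2: the limit is near $\mathcal S$.** Now choose $c_i\in[c_i^+,c_i^-]$ so that $F_i:=D_i(\mathbf q,\mathbf q)$ is the point of $[D_i^-(\mathbf q,\mathbf q),D_i^+(\mathbf q,\mathbf q)]$ nearest to zero. Let $w_i$ and $\mathbf p^\star$ correspond to this choice. Then $\mathbf p^\star\in\mathcal S\subset\mathcal P^n$.

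If $F_i>\epsilon$, then $D_i^-(\mathbf p^t,\mathbf r^t)>\epsilon$ for all large $t$, so that $p_i^{t+1}\ge\min\{\overline p,\ p_i^t+\epsilon\eta^t\}$. Because $\sum_t\eta^t=\infty$, this forces $q_i=\overline p$. Likewise, $F_i<-\epsilon$ forces $q_i=\underline p$. In every case, $F_i(p_i^\star-q_i)\le\epsilon|p_i^\star-q_i|$. Therefore, by (2),

$$
\mu\|\mathbf q-\mathbf p^\star\|_w^2\le\langle\mathbf F,\mathbf p^\star-\mathbf q\rangle_w\le\epsilon\sqrt n\,\|\mathbf q-\mathbf p^\star\|_w .
$$

Since $1/w_i\le1+c_i^-/b_i$, we obtain $\|\mathbf q-\mathbf p^\star\|\le C_0\epsilon$. If $C_0\epsilon<\xi$, then $\mathbf q$ is interior, so $|F_i|\le\epsilon$ for every $i$. It follows that $\widetilde\kappa(\mathbf q)=\sum_i|F_i|\le n\epsilon$. □
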